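\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\bt}{\boldsymbol\tau}
\newcommand{\td}{\boldsymbol\tau_{\boldsymbol d}}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\cC}{\mathcal{C}}

\title{A Short Proof of the Information-theoretic Limit\\
for Testing Communities in Weighted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yuan and Shang found the sharp limit for detecting two communities in a network
whose weights come from an exponential family. We give a short, self-contained
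proof of their theorem, based on a first-order expansion of the density of one
edge. (a) Within the limit, we compare both hypotheses with the network whose
weights follow the average of the two edge distributions. This removes the
higher-order expansions and the truncation argument. (b) Beyond the limit, their
cycle statistic has asymptotically the same first two moments as the number of
cycles in an Erd\H{o}s--R\'enyi graph, so Chebyshev's inequality applies.
(c) As a supplement, we show that the two hypotheses are mutually contiguous
within the limit, with no additional condition on the family.
\end{abstract}

\section{Introduction}

Whether a network has communities at all is a basic question of network
analysis. For the unweighted stochastic block model with two symmetric
communities, the sharp answer is due to Mossel, Neeman and Sly \cite{MNS15} for
bounded degrees and to Banerjee \cite{B18} for growing degrees. Their tests count
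cycles or signed cycles; signed triangles appear earlier in \cite{BDER16}.
For real-valued data with additive noise, Perry, Wein, Bandeira and Moitra
\cite{PWBM18} located the limit in terms of the Fisher information, and
\cite{CLL22,CHL26} obtained the limit law of the likelihood ratio by graph
expansions when the noise is symmetric. Kunisky \cite{K24a,K24b} treated general
observation models for tests of low coordinate degree.

Yuan and Shang \cite[Theorem 2.2]{YS22} established the sharp limit over all
tests when the weights belong to an exponential family. For impossibility, they
compute the second moment of the likelihood ratio by expanding the log-partition
function to fourth order in three cases. The cubic term depends on the community
sizes, and controlling it takes a four-part truncation, Bernstein's inequality
and uniform integrability. For consistency, they split each cycle of length $k$
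into $2^k$ products of signal and noise.

This paper gives a simpler proof of that theorem, and one supplement.

(a) We place a third model between the hypotheses, with independent weights drawn
from the average of the two edge distributions. Its likelihood ratio against the
null is a product of independent factors. The likelihood ratio of the alternative
against it is an orthogonal sum over even subgraphs. Each second moment then
takes one line, and no cubic term arises. The averaged model is the usual null
for block models \cite{MNS15,K24b}, and the expansion into even subgraphs and
cycles is the one used for spin glasses by Aizenman, Lebowitz and Ruelle
\cite{ALR87}. The closest arguments are those of \cite{CLL22,CHL26}, which
analyze the label-dependent and label-free parts of the likelihood ratio jointly.
The saving here comes from making the two comparisons one after the other.

(b) After multiplication by the labels of its endpoints, each edge variable of
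the test statistic has, to leading order, the mean and second moment of a
Bernoulli variable. Signal and noise need not be separated, and what remains is
the classical second moment count for cycles in a random graph \cite{ER60}. The
change of signs is the gauge transformation familiar from Nishimori's work
\cite{N81}. A form of the edge-versus-node count is also used in \cite{YS22}.

(c) We strengthen impossibility to mutual contiguity by the smoothing method of
Liu, van Handel and Verd\'u \cite{LHV18}. It rests on the reverse
hypercontractive inequality of Mossel, Oleszkiewicz and Sen \cite{MOS13}, and we
prove the case that is needed.

Section \ref{sec:results} states the results and Section \ref{sec:proofs} proves
them. The whole proof of the main theorem is in Section \ref{sec:mainproof}.

\subsection{Problem Formulation}

Let $\{P_{\bth}:\bth\in\Theta\subset\mathbb{R}^m\}$ be an exponential family,
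discrete or continuous, with densities
$h(x)\exp\{\bth^T\boldsymbol T(x)-\psi(\bth)\}$. Fix $\bt\in\Theta$ and
$\boldsymbol d\neq0$, let $\td=(\tau_1d_1,\dots,\tau_md_m)^T$, and put
\[
\nu=P_{\bt},\qquad P=P_{\bt-\td/\sqrt n},\qquad Q=P_{\bt+\td/\sqrt n}.
\]
We assume only what is needed to state the problem: these parameters lie in
$\Theta$ for large $n$, and $\psi$ is twice differentiable at $\bt$.

We observe weights $A_{ij}$, $1\le i<j\le n$. Under $H_0$ they are independent
with law $\nu$. Under $H_1$ the nodes receive independent uniform labels
$\sigma_i\in\{\pm1\}$. Given the labels, the weights are independent, with law
$P$ if $\sigma_i=\sigma_j$ and law $Q$ otherwise. Write $\PP_0$ and $\PP_1$ for
the two laws of the weights.

We call a test \emph{consistent} if its type I error tends to zero and its power
tends to one. This is the notion addressed by the second moment argument in
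\cite{YS22}. The definition there mentions only the power, so one could instead
fix a level $\gamma\in(0,1)$. Theorem \ref{thm:main}(II) and Theorem
\ref{thm:contig} give the same limit under that reading, for every $\gamma$.

\subsection{Notation}

We write $\nu(f)=\int f\,d\nu$, and $\|f\|_r$ for the norm in $L^r(\nu)$. The
relation $x_n\sim y_n$ means $x_n/y_n\to1$, and $n$ is always taken large.
Subgraphs of the complete graph on $\{1,\dots,n\}$ are identified with their edge
sets, so $|G|$ counts edges. For a function $f$ of one weight, let $f_e=f(A_e)$
and $f_G=\prod_{e\in G}f_e$. A subgraph is \emph{even} if all its degrees are
even; this includes the empty graph. The set $\cC_k$ of cycles of length $k\ge3$
satisfies
\begin{equation}\label{eq:count}
|\cC_k|=\frac{n(n-1)\cdots(n-k+1)}{2k}\le\frac{n^k}{2k},
\qquad\text{and}\qquad |\cC_k|\sim\frac{n^k}{2k}\ \text{ if }k^2=o(n).
\end{equation}

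\section{The Sharp Limit and Its Extensions}\label{sec:results}

\subsection{Sharp Information-theoretic Limit}

With $D\psi$ and $D^2\psi$ the gradient and Hessian of $\psi$, define
\[
\lambda=\td^TD^2\psi(\bt)\td,\qquad
X(x)=-\td^T\big(\boldsymbol T(x)-D\psi(\bt)\big),\qquad Y=\frac{X}{\sqrt n}.
\]
Up to the sign $(-1)^k$, the weighted-signed-long-mixture-cycle (WSLMC) statistic
of \cite{YS22} is
\[
\mathcal Z_n=\frac{W}{\sqrt\mu},\qquad\text{where}\quad
W=\sum_{C\in\cC_k}Y_C,\quad \mu=\frac{\lambda^k}{2k}.
\]
The WSLMC test rejects when $|\mathcal Z_n|$ exceeds a threshold $c$. We allow
any integers $k=k_n\to\infty$ with $k^k\le n$. This includes the choice in
\cite{YS22}, which is $\log\log\log n$ rounded to an integer.

\begin{Theorem}\label{thm:main}
The limit for consistent testing is $\lambda=1$.
\begin{itemize}
\item[(I)] If $\lambda<1$, there is a constant $K$ such that
$\PP_1(F)\le K\,\PP_0(F)^{1/4}$ for all large $n$ and all events $F$. Hence no
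test is consistent.
\item[(II)] If $\lambda>1$, then $\mu\to\infty$, $\EE_0\mathcal Z_n^2\le1$, and
$\mathcal Z_n/\sqrt\mu\to1$ in probability under $\PP_1$. Hence the WSLMC test is
consistent: with the constant threshold $c=\gamma^{-1/2}$ it has level $\gamma$
and power tending to one, and with $c=\mu^{1/4}$ both errors tend to zero.
\end{itemize}
\end{Theorem}

This contains \cite[Theorem 2.2]{YS22}, whose assumption on the fifth derivatives
of $\psi$ is not used. The proof involves the family only through the scalar
function $X$. It therefore also gives the infinite-dimensional version
\cite[Theorem 2.3]{YS22}, with parameters $f\mp g/\sqrt n$, on taking
$X=\nu(g)-g$ and $\lambda=\operatorname{Var}_\nu(g)$.

\subsection{Information Loss under Dichotomization}

Suppose that only the indicators $\tilde A_{ij}=I[A_{ij}>t_0]$ are observed, and
that $p_0=\nu(I[x>t_0])$ lies in $(0,1)$. Let $\tilde X$ be the conditional
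expectation of $X$ given $I[x>t_0]$ under $\nu$. Explicitly, with
$\kappa=\nu(X\,I[x>t_0])$,
\[
\tilde X=\frac{\kappa\,(I[x>t_0]-p_0)}{p_0(1-p_0)},\qquad
\tilde\lambda:=\nu(\tilde X^2)=\frac{\kappa^2}{p_0(1-p_0)}.
\]

\begin{Corollary}\label{cor:binary}
Theorem \ref{thm:main} holds for the dichotomized network, with
$(\tilde X,\tilde\lambda)$ in place of $(X,\lambda)$.
\end{Corollary}

This recovers \cite[Theorem 2.4]{YS22}, since the resulting statistic equals the
signed-long-cycle statistic there up to a deterministic factor $\pm1+o(1)$. The
information lost is $\lambda-\tilde\lambda=\|X-\tilde X\|_2^2$. See \cite{K24a}
for a related Fisher information calculation under quantization.

\subsection{A Stronger Result}

Under an extra equation linking the second and fourth derivatives of $\psi$, the
proof of \cite[Theorem 2.6]{YS22} derives mutual contiguity from joint Gaussian
limits of cycle counts. Neither the equation nor the limit laws are needed.

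\begin{Theorem}\label{thm:contig}
If $\lambda<1$, then for any events $F_n$ we have $\PP_0(F_n)\to0$ if and only if
$\PP_1(F_n)\to0$. In particular, a test whose power tends to one has type I error
tending to one.
\end{Theorem}

\section{Proofs of the Results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

We begin with a single edge. The function
$\log\nu(e^{tX})=\psi(\bt-t\td)-\psi(\bt)+t\,\td^TD\psi(\bt)$ is finite on both
sides of $t=0$. So under $\nu$ the variable $X$ has mean $0$ and variance
$\lambda$, and $|X|$ has an exponential moment. The densities of $P$ and $Q$ with
respect to $\nu$ are $\ell_+$ and $\ell_-$, where
$\ell_\pm=e^{\pm Y}/\nu(e^{\pm Y})$. The inequality $|e^y-1-y|\le y^2e^{|y|}$
gives $\|e^{\pm Y}-(1\pm Y)\|_6=O(1/n)$, and hence $\nu(e^{\pm Y})=1+O(1/n)$.
Together with $\cosh Y\ge1$, this yields
\begin{equation}\label{eq:edge}
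\|\ell_\pm-(1\pm Y)\|_6=O(1/n),\qquad
a:=\frac{\ell_++\ell_-}{2}\ge1-O(1/n)\ \text{ uniformly in }x.
\end{equation}
Nothing more about the exponential family will be used.

\medskip\noindent
\textbf{Proof of (I).}
Let $\bar\nu=(P+Q)/2=a\nu$, and let $\Pb$ be the law of the network with
independent weights from $\bar\nu$. Since $\nu(a)=1$, and $\|a-1\|_2=O(1/n)$ by
\eqref{eq:edge},
\begin{equation}\label{eq:first}
\EE_0\bigg(\frac{d\Pb}{d\PP_0}\bigg)^2=\big(1+\|a-1\|_2^2\big)^{\binom n2}=O(1).
\end{equation}

Next put $b=(\ell_+-\ell_-)/2$ and $u=b/a$, so that $P=(1+u)\bar\nu$ and
$Q=(1-u)\bar\nu$. By \eqref{eq:edge} we have $\|b-Y\|_6=O(1/n)$, and so
\[
\bar\nu(u)=0,\qquad \delta:=\bar\nu(u^2)=\nu(b^2/a)\le\frac{\lambda+o(1)}{n}.
\]
The average of $\prod_{ij\in G}\sigma_i\sigma_j$ over the labels is $1$ if $G$ is
even and $0$ otherwise. Therefore
\begin{equation}\label{eq:L}
L:=\frac{d\PP_1}{d\Pb}
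=\frac1{2^n}\sum_{\bs}\prod_{i<j}(1+\sigma_i\sigma_ju_{ij})
=\sum_{G\text{ even}}u_G .
\end{equation}
Under $\Pb$ the $u_e$ are independent and centered, so the terms $u_G$ are
orthogonal. Every even graph is an edge-disjoint union of cycles. Hence, by
\eqref{eq:count} and $\limsup n\delta<1$,
\begin{equation}\label{eq:second}
\Eb L^2=\sum_{G\text{ even}}\delta^{|G|}
\le\prod_{\text{cycles }C}\big(1+\delta^{|C|}\big)
\le\exp\bigg\{\sum_{j\ge3}\frac{(n\delta)^j}{2j}\bigg\}=O(1).
\end{equation}
The Cauchy--Schwarz inequality, applied with \eqref{eq:second} and then with
\eqref{eq:first}, gives
\[
\PP_1(F)\le O(1)\,\Pb(F)^{1/2}\le O(1)\,\PP_0(F)^{1/4}.
\]

\medskip\noindent
\textbf{Proof of (II).}
Let $p=\lambda/n$. Since $k^k\le n$, we have $k=O(\log n)$. So \eqref{eq:count}
gives $|\cC_k|p^k\le\mu$ and $|\cC_k|p^k\sim\mu$. Also $\mu\to\infty$, because
$\lambda>1$ and $k\to\infty$. Under $H_0$ the $Y_C$ are orthogonal, so
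$\EE_0W^2=|\cC_k|p^k\le\mu$.

Under $H_1$, condition on $\bs$ and write $\EE$ for the conditional expectation.
All estimates below are uniform in $\bs$. The variables
$V_{ij}=\sigma_i\sigma_jY_{ij}$ are independent, and
$W=\sum_{C\in\cC_k}\prod_{e\in C}V_e$ because the labels cancel around a cycle.
With $s=\sigma_i\sigma_j$, \eqref{eq:edge} gives
\[
\EE V_{ij}=\nu(sY\ell_s)=p+O(n^{-3/2}),\qquad
\EE V_{ij}^2=\nu(Y^2\ell_s)=p+O(n^{-3/2}).
\]
Up to factors $1+O(n^{-1/2})$, these are the moments of a Bernoulli$(p)$
variable. A product of at most $2k$ such factors tends to one, so
\begin{equation}\label{eq:moments}
\EE W\sim\mu,\qquad
\EE W^2\sim\sum_{C,C'\in\cC_k}p^{|C\cup C'|}
=\sum_{C\in\cC_k}p^k\sum_{C'\in\cC_k}p^{|C'\setminus C|}.
\end{equation}

Fix $C$ and consider the inner sum. The cycle $C'=C$ contributes $1$, and the
cycles with no node on $C$ contribute at most $\mu$. Any other $C'$, with $j$
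nodes outside $C$, has at least $j+1$ edges outside $C$. Indeed, walk around $C'$
from a node of $C$. The first edge outside $C$ departs from a node of $C$, and a
further such edge departs from each of the $j$ outside nodes. There are at most
$\binom kj n^jk^{k-j}$ such cycles for each $j$, so together they contribute at
most
\[
\sum_{j=0}^k\binom kj n^jk^{k-j}p^{j+1}=p(k+\lambda)^k
\le\lambda e^\lambda\,\frac{k^k}{n}=O(1).
\]
Thus $\EE W^2\le(1+o(1))\,\mu\,(\mu+O(1))=(1+o(1))\mu^2$. With
\eqref{eq:moments}, this gives $\EE(W/\mu-1)^2\to0$. Averaging over $\bs$ shows
that $\mathcal Z_n/\sqrt\mu=W/\mu\to1$ in $L^2(\PP_1)$. The test therefore has
power tending to one whenever $c=o(\sqrt\mu)$. Its type I error is at most
$c^{-2}$ by Chebyshev's inequality. \qed

\subsection{Proof of Corollary \ref{cor:binary}}

The likelihood ratios of a dichotomized edge are the conditional expectations of
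$\ell_\pm$ given $I[x>t_0]$. Conditional expectation contracts $L^6(\nu)$ and
preserves constant lower bounds, so \eqref{eq:edge} holds for these ratios with
$\tilde X$ in place of $X$. Moreover, $\tilde X$ is bounded and centered, with
variance $\tilde\lambda$. The proofs of (I) and (II) apply unchanged. \qed

\subsection{Proof of Theorem \ref{thm:contig}}

On a product of $N$ probability spaces, let $\EE^{(i)}$ integrate out the $i$th
coordinate. For $0<\rho<1$ and $q=1-\rho$, define
\[
S_if=\rho f+q\,\EE^{(i)}f,\qquad S=S_1\cdots S_N .
\]
The operator $S$ resamples each coordinate with probability $q$, and it is
self-adjoint. The following lemma is a case of \cite[Corollary 1.11]{MOS13}. We
include a direct proof.

\begin{Lemma}\label{lem:rh}
For bounded measurable $f\ge0$, we have $\EE\log Sf\ge q^{-1}\log\EE f^q$.
\end{Lemma}

\begin{proof}
By monotone convergence we may assume $\inf f>0$. First let $N=1$, and scale $f$
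so that $\EE f=1$. For $x>0$ and $y=\rho x+q$, we claim that
\begin{equation}\label{eq:scalar}
\log y+q(x-1)-\frac{x^q-1}{q}\ge0 .
\end{equation}
The left side vanishes at $x=1$ and has derivative $\rho/y+q-x^{-\rho}$. By the
weighted arithmetic--geometric mean inequality,
\[
\rho/y+q\ge y^{-\rho}\ge x^{-\rho}\quad(x\ge1),\qquad
\rho/y+q\le 1/y\le x^{-\rho}\quad(x\le1).
\]
So $x=1$ is a global minimum, which proves \eqref{eq:scalar}. Setting $x=f$ and
integrating gives $\EE\log Sf\ge(\EE f^q-1)/q\ge q^{-1}\log\EE f^q$.

For $N>1$, let $Mf=(\EE^{(1)}\cdots\EE^{(N-1)}f^q)^{1/q}$. Minkowski's integral
inequality with exponent $1/q$, applied to $f^q$, gives $MS_Nf\ge S_NMf$. By
induction in the first $N-1$ coordinates and then the case $N=1$,
\[
\EE\log Sf\ge\EE^{(N)}\log MS_Nf\ge\EE^{(N)}\log S_NMf\ge q^{-1}\log\EE f^q .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contig}]
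One implication is Theorem \ref{thm:main}(I). For the other, \eqref{eq:edge}
gives
\[
\Eb\bigg(\frac{d\PP_0}{d\Pb}\bigg)^2=\nu(1/a)^{\binom n2}
=\Big(1+\nu\big((a-1)^2/a\big)\Big)^{\binom n2}=O(1).
\]
Thus $\Pb(F_n)\to0$ implies $\PP_0(F_n)\to0$. It remains to show, for each fixed
$\gamma\in(0,1)$ and large $n$, that $\PP_1(F)$ is bounded away from zero over
all events with $\Pb(F)\ge\gamma$.

Fix $\rho\in(\sqrt\lambda,1)$ and take $S$ with respect to the product measure
$\Pb$. Let $L'$ be the sum in \eqref{eq:L} with $u/\rho$ in place of $u$. Since
$Su_G=\rho^{|G|}u_G$, we have $SL'=L$ and $\Eb L'=1$. The bound
\eqref{eq:second}, with $\delta/\rho^2$ in place of $\delta$, gives
$\Eb(L')^2\le K'$ for a constant $K'$. The product form in \eqref{eq:L} shows
that $L'\ge0$ outside the event $B=\{\max_e|u_e|>\rho\}$, and
\[
\Pb(B)\le n^2\rho^{-6}\,\bar\nu(u^6)=n^2\rho^{-6}\,\nu(b^6/a^5)=O(1/n).
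\]

Let $\Pb(F)\ge\gamma$ and put $\varphi=S(I[F])$, so that $0\le\varphi\le1$. Lemma
\ref{lem:rh} gives $\Eb\log(1/\varphi)\le q^{-1}\log(1/\gamma)$. With
$\varepsilon=\gamma^{4K'/q}$, Markov's inequality yields
$\Pb(\varphi<\varepsilon)\le1/(4K')$. Checking separately on $B$ and on its
complement, we have
\[
\varphi L'\ge\varepsilon L'-\varepsilon|L'|\,I[\varphi<\varepsilon]-|L'|\,I[B].
\]
By the self-adjointness of $S$ and the Cauchy--Schwarz inequality,
\[
\PP_1(F)=\Eb\big(I[F]\,SL'\big)=\Eb(\varphi L')
\ge\varepsilon-\frac\varepsilon2-\sqrt{K'\,\Pb(B)}=\frac\varepsilon2-o(1).
\]
This proves mutual contiguity. The statement about tests follows by taking $F_n$
to be the acceptance region.
\end{proof}

\end{document}
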